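\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newcommand{\err}{\operatorname{err}}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\lf}{{\bullet}}

\title{The Number of Fixed Topologies Needed\\ for Optimal Anchored Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer program that takes the topology of a decision tree as input has to be solved once for each topology on a list. We study how long the list must be if it is to compete with all trees having $n$ pairs of leaves, while its members have at most $m\ge n$ pairs. We mainly consider anchored trees, in which symmetry is broken by fixing the direction of every test not adjacent to a leaf. If each competing topology must be an ordered minor of a member, the shortest list has length $\binom{m+n}{n}/\binom mn$, up to a factor $O(n^2)$ in either direction. Uniformly random topologies give the upper bound. If the anchored list only has to match the best training accuracy on every dataset, its least length lies between $\exp(n^2/(37m)-1)$ and $4n\cdot4^{n^2/m}$. The lower bounds rest on an identity that writes the number of occurrences of a pattern in a binary tree as a sum of indicators of other patterns. We also prove a weaker lower bound without anchors.

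\medskip\noindent\textbf{Keywords:} Decision Trees $\cdot$ Integer Programming $\cdot$ Symmetry Breaking $\cdot$ Tree Minors
\end{abstract}

\section{Introduction}

Small decision trees (DTs) are easy to inspect, and integer programming can find the most accurate one for a training set. G\"unl\"uk, Kalagnanam, Li, Menickelly and Scheinberg \cite{source} keep their integer program manageable in two ways. First, they fix the topology of the tree and solve the program for each topology on a short list. They note that a topology is at least as accurate as any of its minors, so a large topology can stand in for many small ones. Second, they break symmetry by giving each feature an \emph{anchor} value that must follow the left branch. They do this only at nodes whose two subtrees have the same topology. They also suggest that the missing anchor at the root is what makes their imbalanced topology slow to solve.

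This points to a possible improvement. One could use anchors at every node not adjacent to a leaf, and recover the excluded trees by using more topologies or larger ones. In this paper, we determine what that costs.

We measure the size of a DT by its number of pairs of leaves. A list of anchored topologies of size at most $m$ is to compete with all DTs of size at most $n$, where $2\le n\le m$. Let $M(n,m)$ be the least length of a list that contains every competitor as an ordered minor. We show that
\begin{equation}\label{eq:main}
\frac{\beta(n,m)}{3n^2}\le M(n,m)\le 4n\,\beta(n,m),
\qquad\text{where}\quad \beta(n,m)=\binom{m+n}{n}\Big/\binom mn .
\end{equation}
The upper bound is obtained by drawing topologies uniformly at random. Thus no design improves on random choice by more than a polynomial factor, anywhere in the range of $m$. When $n/m\to0$ we have $\ln\beta(n,m)=(1+o(1))n^2/m$.

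A DT can also imitate another one by reordering its tests, so a lower bound for minors does not by itself limit accuracy. Let $L(n,m)$ be the least length of an anchored list that matches the training accuracy of all competitors on every dataset. We show that
\begin{equation}\label{eq:main2}
\exp\Big(\frac{n^2}{37m}-1\Big)\le L(n,m)\le 4n\cdot 4^{n^2/m}.
\end{equation}
For lists of length $n^r$ with fixed $r>1$, the least possible size is therefore $m=\Theta(n^2/\log n)$. Without anchors, a single topology of size $O(n^{1.895})$ suffices by \cite{gklps}. At that size an anchored list needs $\exp(\Omega(n^{0.105}))$ members.

These bounds concern matching the optimal accuracy exactly. The datasets behind \eqref{eq:main2} are exponentially large, but we show that datasets of polynomial size already defeat anchored lists of polynomial length with $m\le n^{2-\delta}$.

We review earlier work in Section~\ref{sec:related} and give the definitions in Section~\ref{sec:setting}. Section~\ref{sec:minors} proves \eqref{eq:main}. Section~\ref{sec:accuracy} proves \eqref{eq:main2} and then treats small datasets and trees without anchors.

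\section{Related Work}\label{sec:related}

Several integer models for DTs start from a complete tree and let the solver prune it \cite{agv,bd}. A complete tree that contains all topologies of size $n$ has size exponential in $n$. The model in \cite{source} accepts unbalanced topologies and is run on several of them, which leads to our question.

Lists of length one have been studied under the names universal trees and supertrees. Hrube\v{s}, Wigderson and Yehudayoff \cite{hwy} construct an ordered universal tree of size $O(n^4)$. Gawrychowski et al.\ \cite{gklps} show that the smallest tree containing all unordered binary trees of size $n$ as minors has size between $\Omega(n^{1.728})$ and $O(n^{1.895})$. Their lower bound uses nested caterpillars, and we borrow that family in Section~\ref{sec:free}. Further bounds for a single tree appear in \cite{clifton,dks}. We know of no earlier lower bounds that trade the size of the trees against their number. These works also do not consider reordered tests.

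Our upper bounds follow from a theorem of Dairyko, Pudwell, Tyner and Wynn \cite{dptw}: the number of ordered binary trees of a given size that avoid a pattern depends only on the size of the pattern. We include a short derivation. This theorem does not imply that random lists are nearly shortest, because different trees contain very different numbers of patterns. The matching lower bounds are our contribution. They use the Stern--Brocot construction \cite{gkp}, in the form that generates Christoffel words \cite{blrs}, with concatenation of words replaced by joining of trees.

\section{Setting}\label{sec:setting}

A dataset consists of samples with categorical features and binary labels. A test selects a feature and a subset of its values, and sends a sample left if its value is in the subset. As in \cite{source}, the children of a decision node are either two decision nodes or two leaves with opposite labels. We call these \emph{upper} and \emph{bottom} nodes, respectively.

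Erasing the labeled leaves gives an ordered full binary tree, which we call the \emph{shape} of the DT. From now on, ``leaf'' means a leaf of the shape, that is, a bottom node. The size $|T|$ of a shape is its number of leaves. There are $\frac1k\binom{2k-2}{k-1}<4^k$ shapes of size $k$. We write $\lf$ for the shape of size one, and $AB$ for the shape with left subtree $A$ and right subtree $B$.

A nonempty set of leaves of $U$ \emph{induces} a shape: keep the paths from the root to these leaves and suppress all nodes with one child. We call $T$ a \emph{minor} of $U$, and write $T\preceq U$, if some set of leaves of $U$ induces $T$. Left and right are never exchanged. Consequently,
\begin{equation}\label{eq:rec}
AB\preceq U_0U_1\iff AB\preceq U_0,\ \text{ or }\ AB\preceq U_1,\ \text{ or }\ (A\preceq U_0\text{ and }B\preceq U_1).
\end{equation}

Each feature has a designated anchor value. A DT is \emph{anchored} if every upper node either sends the anchor value of its feature left, or is \emph{trivial} and sends all samples the same way. Bottom nodes are unrestricted. To obtain trivial tests in both directions in the model of \cite{source}, it suffices to add a dummy feature whose anchor value never occurs.

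Let $2\le n\le m$, and consider lists of shapes of size at most $m$.
\begin{itemize}
\item $M(n,m)$ is the least length of a list such that every shape of size at most $n$ is a minor of some member.
\item $L(n,m)$ is the least length of a list such that, on every dataset, some anchored DT with a shape on the list is at least as accurate as every DT of size at most $n$.
\end{itemize}
Any DT can be made anchored by complementing tests and exchanging the corresponding subtrees. If its new shape is a minor of $U$, it can be copied into $U$ using trivial tests at the suppressed nodes. Hence $L(n,m)\le M(n,m)$.

The minor relation is not necessary for such an imitation. For example, take $A=\lf\lf$ and $B=\lf$. Then $(AA)B$ is not a minor of $(AB)(AB)$. However, every anchored DT of shape $(AA)B$ is equivalent to one of shape $(AB)(AB)$, which first applies the test separating the two copies of $A$.

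\section{Covering Topologies by Minors}\label{sec:minors}

In this section, we construct families of shapes with the property that all shapes of size $m$ contain the same number of members. We then compare the resulting lower bound with a random list. We write $[\,\cdot\,]$ for the indicator of a condition.

\subsection{The basic identity}

Consider the following two \emph{moves} on pairs of shapes:
\begin{equation}\label{eq:moves}
(A,B)\to(A,AB),\qquad (A,B)\to(AB,B).
\end{equation}
Suppose that a finite, possibly empty, sequence of moves takes $(A,B)$ to $(A',B')$. Then $A'B'$ is assembled from $a$ copies of $A$ and $b$ copies of $B$, for some $a$ and $b$. On the vectors that count these copies, the moves are the mediant steps of the Stern--Brocot tree, started from $(1,0)$ and $(0,1)$. Therefore each pair $(a,b)$ of coprime positive integers arises from exactly one sequence \cite[Section 4.5]{gkp}. We denote the corresponding shape $A'B'$ by $W_{a,b}(A,B)$. Its size is $a|A|+b|B|$.

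Fix a shape $U$. For an internal node $v$, let $U_v$ be the subtree rooted at $v$, and let $U_{v0}$ and $U_{v1}$ be its left and right subtrees. Define
\[
e(A,B)=\sum_{v\text{ internal}}[A\preceq U_{v0}]\,[B\preceq U_{v1}].
\]

\begin{prop}\label{prop:basic}
For all shapes $A$, $B$ and $U$,
\[
e(A,B)=\sum_{a,b\ge1,\ \gcd(a,b)=1}[W_{a,b}(A,B)\preceq U].
\]
\end{prop}
\begin{proof}
Let $T=AB$. For an internal node $v$, put $\alpha=[A\preceq U_{v0}]$, $\gamma=[B\preceq U_{v1}]$ and $t_j=[T\preceq U_{vj}]$. We claim that
\begin{equation}\label{eq:local}
\alpha\gamma=\big([T\preceq U_v]-t_0-t_1\big)+\alpha t_1+t_0\gamma .
\end{equation}
If $t_0=t_1=0$, this is \eqref{eq:rec}. If $t_0=1$ and $t_1=0$, then $\alpha=1$ and both sides equal $\gamma$. The case $t_0=0$, $t_1=1$ is symmetric. If $t_0=t_1=1$, both sides equal $1$.

Sum \eqref{eq:local} over the internal nodes. As $T$ is not a minor of $\lf$, the terms in parentheses telescope to $[T\preceq U]$. Hence
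\[
e(A,B)=[AB\preceq U]+e(A,AB)+e(AB,B).
\]
Now expand the last two terms by the same equation, repeatedly. The process ends because each move increases the total size of the pair, and $e(A',B')=0$ when $|A'|+|B'|>|U|$. Each sequence of moves contributes its indicator once.
\end{proof}

The \emph{Christoffel shapes} are $C_{1,0}=\lf$ and $C_{a,b}=W_{a,b}(\lf,\lf)$ for coprime $a,b\ge1$. We always count them by their indices $(a,b)$. Since $|C_{a,b}|=a+b$, there are $\varphi(j)$ of size $j$, where $\varphi$ is Euler's function. As $e(\lf,\lf)=|U|-1$, Proposition~\ref{prop:basic} gives
\begin{equation}\label{eq:exactly}
\text{every shape $U$ has exactly $|U|$ Christoffel shapes as minors.}
\end{equation}
For example, the balanced shape $(\lf\lf)(\lf\lf)$ contains $\lf$, $\lf\lf$, $\lf(\lf\lf)$ and $(\lf\lf)\lf$.

\subsection{Strengthening the identity}

We next extend \eqref{eq:exactly} from single leaves to sets of $k$ leaves. Call an integer vector $x=(a_1,b_1,\dots,a_k,b_k)$ \emph{feasible} if all $a_i\ge1$ and all $b_i\ge0$. Call it \emph{primitive} if it is feasible and its entries have greatest common divisor $1$.

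For a shape $P$ of size $k$ and a primitive $x\in\mathbb Z^{2k}$, we define a shape $T(P,x)$ recursively. Let $T(\lf,(a,b))=C_{a,b}$. If $P=P_0P_1$, then $x$ can be written uniquely as $(gx',hx'')$, where $x'\in\mathbb Z^{2|P_0|}$ and $x''\in\mathbb Z^{2|P_1|}$ are primitive and $g,h$ are coprime positive integers. Conversely, every such choice gives a primitive $x$. We set
\[
T(P,x)=W_{g,h}\big(T(P_0,x'),\,T(P_1,x'')\big).
\]
By induction, the size of $T(P,x)$ is the sum of the entries of $x$.

Let $\occ(P,U)$ be the number of sets of leaves of $U$ that induce $P$.

\begin{prop}\label{prop:occ}
For all shapes $P$ and $U$,
\[
\occ(P,U)=\sum_{x\text{ primitive}}[T(P,x)\preceq U].
\]
In particular, exactly $\binom{|U|}{k}$ pairs $(P,x)$ with $|P|=k$ satisfy $T(P,x)\preceq U$.
\end{prop}
\begin{proof}
For $P=\lf$ this is \eqref{eq:exactly}. Let $P=P_0P_1$, and group the occurrences of $P$ by the lowest common ancestor $v$ of their leaves. The induction hypothesis gives
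\[
\occ(P,U)=\sum_v\occ(P_0,U_{v0})\occ(P_1,U_{v1})
=\sum_{x',x''}e\big(T(P_0,x'),T(P_1,x'')\big).
\]
By Proposition~\ref{prop:basic}, the term indexed by $x',x''$ equals the sum of $[T(P,(gx',hx''))\preceq U]$ over coprime $g,h\ge1$. This proves the first claim. The second follows by summing over $P$, because each set of $k$ leaves induces exactly one shape.
\end{proof}

\subsection{Choosing the topologies at random}

We first record some properties of $\beta$. By its definition,
\[
\beta(n,m)=\binom{2m}{m}\Big/\binom{2m}{m-n},\qquad
\ln\beta(n,m)=\sum_{i=1}^n f(2i-1),\quad f(y)=\ln\frac{2m+1+y}{2m+1-y}.
\]
The ratio $f(y)/y$ is increasing and $\sum_{i\le n}(2i-1)=n^2$. Thus $n^{-2}\ln\beta(n,m)$ is nondecreasing in $n$. Comparing with $n=m$ gives the first statement below, and expanding $f$ near zero gives the second:
\begin{equation}\label{eq:beta}
\beta(n,m)\le4^{n^2/m},\qquad \ln\beta(n,m)=(1+o(1))\,n^2/m\quad\text{if }n/m\to0 .
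\end{equation}

The next statement is the theorem of \cite{dptw}, in the form we need.

\begin{prop}\label{prop:random}
Let $|T|=n$, and let $U$ be a uniformly random shape of size $m\ge n$. Then
\[
\Pr[T\preceq U]=\sum_{1\le i\le m/n}\frac{4i^2n^2/m-2}{\beta(in,m)} .
\]
\end{prop}
\begin{proof}
Let $G$ be the generating function of all shapes by size, so that $G=z+G^2$. Put $D=1-2G=\sqrt{1-4z}$. Let $G_T$ be the generating function of the shapes that contain $T$. For $T=AB$, relation \eqref{eq:rec} gives
\[
G_T=2GG_T-G_T^2+(G_A-G_T)(G_B-G_T),
\]
which rearranges to $1+D/G_T=(1+D/G_A)(1+D/G_B)$. Since $G_\lf=G$, we obtain $1+D/G_T=u^{-n}$, where $u=G/(1-G)=G^2/z$. Hence $G_T=D\sum_{i\ge1}u^{in}$.

We use the standard expansion $(G/z)^s/D=\sum_{l\ge0}\binom{2l+s}{l}z^l$ \cite[Section 5.4]{gkp}. It shows that the coefficient of $z^m$ in $u^j/D$ is $\binom{2m}{m-j}$. The coefficient of $z^m$ in $Du^j=(1-4z)u^j/D$ is therefore
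\[
\binom{2m}{m-j}-4\binom{2m-2}{m-1-j}=\frac{2j^2-m}{m(2m-1)}\binom{2m}{m-j}.
\]
Sum over $j=in$ and divide by the number $\binom{2m}{m}/(4m-2)$ of shapes of size $m$.
\end{proof}

\subsection{The length of a shortest list}

We can now show that the two counts agree up to a polynomial factor.

\begin{prop}\label{prop:M}
For all $2\le n\le m$, we have $\beta(n,m)/(3n^2)\le M(n,m)\le4n\,\beta(n,m)$.
\end{prop}
\begin{proof}
Write $\beta=\beta(n,m)$ and $M=M(n,m)$. For the upper bound, first let $m\le n^2$. All terms in Proposition~\ref{prop:random} are then positive, and the first is at least $2/\beta$. A list of $\lceil n\beta\rceil$ independent random shapes misses a given shape of size $n$ with probability at most $e^{-2n}<4^{-n}$. Hence some such list covers all shapes of size $n$, and with them all smaller shapes. For $m>n^2$, inequality \eqref{eq:beta} gives $M\le M(n,n^2)\le4n\le4n\beta$.

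For the lower bound, fix $1\le k\le n$. There are $\binom{n+k-1}{2k-1}$ feasible vectors in $\mathbb Z^{2k}$ with sum $n$. Dividing each by its greatest common divisor gives distinct primitive vectors $x$ with sum at most $n$. The list must cover $T(P,x)$ for each of these $x$ and each $P$ of size $k$. By Proposition~\ref{prop:occ}, a member covers at most $\binom mk$ such pairs. Therefore
\[
M\binom mk\ge\frac1k\binom{2k-2}{k-1}\binom{n+k-1}{2k-1}
=\frac{k}{n(2k-1)}\binom nk\binom{n+k-1}{k}.
\]
Using $\binom nk/\binom mk=\binom{m-k}{n-k}/\binom mn$, we obtain
\begin{equation}\label{eq:term}
\binom{n+k-1}{k}\binom{m-k}{n-k}\le 2nM\binom mn .
\end{equation}
The sum of the left side over $0\le k\le n$ is the coefficient of $z^n$ in $(1-z)^{-n}(1-z)^{-(m-n+1)}$, which is $\binom{m+n}{n}$. The term with $k=0$ equals $\binom mn$. Applying \eqref{eq:term} to the other terms gives $\beta\le1+2n^2M\le3n^2M$.
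\end{proof}

\section{Matching the Training Accuracy}\label{sec:accuracy}

We now turn to $L(n,m)$. The main step is to show that reordering tests does not help in imitating a Christoffel shape.

\subsection{The datasets}\label{sec:data}

For a shape $T$, the dataset $\mathcal D(T)$ has a binary feature $\xi_v$ for every node $v$ of $T$, with anchor value $0$. Every $0/1$ vector occurs once as a sample. To find its label, start at the root and move left from $v$ if $\xi_v=0$ and right otherwise. The label is $\xi_\lambda$, where $\lambda$ is the leaf reached. A DT of shape $T$ classifies $\mathcal D(T)$ without error. Let $\err(U,T)$ be the least error rate on $\mathcal D(T)$ of an anchored DT of shape $U$.

For a node $u$ other than the root, let $T\setminus u$ be the shape induced by the leaves outside the subtree of $u$. We call this operation a \emph{deletion}. Fix the feature of the parent of $u$ so that it points away from $u$, and fix the features in the subtree of $u$ arbitrarily. The remaining samples form a copy of $\mathcal D(T\setminus u)$, and tests of fixed features become trivial. These copies partition half of the samples, so
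\begin{equation}\label{eq:delete}
\err(U,T)\ge\tfrac12\err(U,T\setminus u).
\end{equation}

If $v$ is internal, let $v^-$ and $v^+$ be its left and right children. If $v$ is a leaf, let $v^-=v^+=v$. Suppose that $|T|\ge2$ and that an optimal anchored DT of shape $U=U_0U_1$ has a nontrivial test of $\xi_v$ at its root. Then
\begin{equation}\label{eq:root}
\err(U,T)\ge\tfrac14\max\{\err(U_0,T\setminus v^+),\ \err(U_1,T\setminus v^-)\}.
\end{equation}
Indeed, if $v$ is internal, the samples sent to $U_0$ split into copies of $\mathcal D(T\setminus v^+)$, and those sent to $U_1$ split into copies of $\mathcal D(T\setminus v^-)$. If $v$ is a leaf, the same holds for half of the samples on each side, namely those in which the parent of $v$ points away from $v$.

Finally, a single bottom node reads only one feature. If $|T|\ge2$, then with probability at least $1/2$ the label is copied from another feature, and it is then an independent fair bit. Hence
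\begin{equation}\label{eq:stump}
\err(\lf,T)\ge\tfrac14\qquad\text{if }|T|\ge2 .
\end{equation}

\subsection{Handling reordered tests}

We first show that, whichever feature is tested at the root, the left branch must still handle the left subtree of $T$, and the right branch its right subtree.

\begin{prop}\label{prop:rigid}
Let $(A,B)$ be obtained from a pair of equal shapes by the moves \eqref{eq:moves}, and let $v$ be any node of $T=AB$. Then $A$ can be obtained from $T\setminus v^+$, and $B$ from $T\setminus v^-$, by at most two deletions each.
\end{prop}
\begin{proof}
By symmetry it suffices to consider $A$. We use induction on the number of moves. Let $u=v^+$, which is a right child or a leaf. If $u$ lies in $B$, delete whatever remains of $B$. So assume that $u$ lies in $A$.

If no move was made, then $A=B$, and we delete whatever remains of the left subtree. If the last move gave $B=AB'$, we delete whatever remains of the left subtree and then delete $B'$. Otherwise the last move took a pair $(A',B)$ to $(A'B,B)$, so $A=A'B$. The root of $A$ is an internal left child and is therefore not $u$. By induction, at most two deletions turn $A\setminus u$ into $A'$. The same deletions turn $T\setminus u=(A\setminus u)B$ into $A'B=A$.
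\end{proof}

To obtain an exponential bound, we combine several shapes. Let $S=(T_1,\dots,T_k)$ be a sequence of Christoffel shapes. An \emph{assembly} of $S$ is obtained from any shape $P$ of size $k$ by replacing its $i$th leaf with $T_i$, which we call the $i$th \emph{block}. We say that $U$ \emph{displays} $S$ if it has sets of leaves $X_1,\dots,X_k$ such that $X_i$ induces $T_i$ and lies entirely to the left of $X_{i+1}$. Define
\[
w(S)=\sum_{i=1}^k\big(1+\operatorname{height}(T_i)\big),
\]
where $\lf$ has height zero.

\begin{prop}\label{prop:error}
Let $T$ be an assembly of $S$. If $U$ does not display $S$, then $\err(U,T)\ge16^{-w(S)}$.
\end{prop}
\begin{proof}
We use induction on $|U|$. Every shape displays $(\lf)$, so $|T|\ge2$. If $U=\lf$, apply \eqref{eq:stump}. Otherwise let $U=U_0U_1$ and take an optimal anchored DT. If its root test is trivial, apply the induction hypothesis to the subtree that receives the samples. So assume that the root has a nontrivial test of $\xi_v$.

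We construct sequences $S_0$ and $S_1$ with the following properties, where $\Delta_j=w(S)-w(S_j)$.
\begin{itemize}
\item[(i)] If $U_0$ displays $S_0$ and $U_1$ displays $S_1$, then $U$ displays $S$.
\item[(ii)] We have $\Delta_0,\Delta_1\ge1$. At most $2\Delta_0$ deletions turn $T\setminus v^+$ into an assembly of $S_0$, and at most $2\Delta_1$ deletions turn $T\setminus v^-$ into an assembly of $S_1$.
\end{itemize}
Note that removing a whole block takes one deletion and lowers $w$ by at least one. There are three cases.

First, let $v$ be an internal node of $P$, and let $T_i$ be the last block below $v^-$. Take $S_0=(T_1,\dots,T_i)$ and $S_1=(T_{i+1},\dots,T_k)$. Property (i) is immediate. The blocks of $S_0$ survive in $T\setminus v^+$ and those of $S_1$ survive in $T\setminus v^-$. Removing the other blocks gives (ii).

Second, let $v$ lie in a block $T_i=AB$. Both $A$ and $B$ are Christoffel shapes of smaller height. Take $S_0=(T_1,\dots,T_{i-1},A)$ and $S_1=(B,T_{i+1},\dots,T_k)$. A set inducing $A$ in $U_0$ and a set inducing $B$ in $U_1$ together induce $AB$, which gives (i). For (ii), apply Proposition~\ref{prop:rigid} inside the block and remove the unwanted blocks.

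Third, let $v$ itself be a block $T_i=\lf$. Then $k\ge2$, and all other blocks survive in $T\setminus v$. If $i<k$, take $S_0=(T_1,\dots,T_i)$ and $S_1=(T_{i+1},\dots,T_k)$, so that (i) holds. To obtain an assembly of $S_1$, remove the earlier blocks. To obtain an assembly of $S_0$, reduce $T_{i+1}$ to a single leaf by at most $\operatorname{height}(T_{i+1})$ deletions, and remove the later blocks. This gives (ii). If $i=k$, argue symmetrically with $S_0=(T_1,\dots,T_{k-1})$ and $S_1=(T_k)$.

By (i), some $U_j$ does not display $S_j$. Inequalities \eqref{eq:root} and \eqref{eq:delete}, property (ii) and the induction hypothesis now give
\[
\err(U,T)\ge\tfrac14\cdot4^{-\Delta_j}\cdot16^{-w(S_j)}\ge16^{-w(S)}.\qedhere
\]
\end{proof}

It remains to count the sequences that one shape can display.

\begin{prop}\label{prop:display}
A shape of size $m$ displays at most $\binom mk$ sequences of $k$ Christoffel shapes.
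\end{prop}
\begin{proof}
Number the leaves from left to right. For a displayed sequence, put $t_0=0$, and let $t_i$ be the least $t$ such that the leaves $t_{i-1}+1,\dots,t$ induce a shape containing $T_i$. By induction $t_i\le\max X_i$, so $1\le t_1<\dots<t_k\le m$. By \eqref{eq:exactly}, extending an interval of leaves by one leaf adds exactly one Christoffel minor. Hence $t_{i-1}$ and $t_i$ determine $T_i$, and the set $\{t_1,\dots,t_k\}$ determines the sequence.
\end{proof}

\subsection{The length of an accurate list}

Let $\Phi(y)=\sum_{j\le y}\varphi(j)$ be the number of Christoffel shapes of size at most $y$. For an integer $b\ge1$, the number of coprime pairs in $\{1,\dots,b\}^2$ is $2\Phi(b)-1$. It is at least $b^2(1-\sum_{p\text{ prime}}p^{-2})>b^2/2$, so $\Phi(b)\ge b^2/4$. For $b\ge9$ this is at least $(b+1)^2/5$. The first eight values $1,2,4,6,10,12,18,22$ satisfy the same bound. Thus $\Phi(y)\ge y^2/5$ for every real $y\ge1$.

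\begin{prop}\label{prop:L}
For all $2\le n\le m$, we have $\exp(n^2/(37m)-1)\le L(n,m)\le4n\cdot4^{n^2/m}$.
\end{prop}
\begin{proof}
The upper bound follows from $L\le M$, Proposition~\ref{prop:M} and \eqref{eq:beta}.

For the lower bound, let $k=\lfloor n^2/(37m)\rfloor$, so that $k\le n$. We may assume that $k\ge1$. For each sequence $S$ of $k$ Christoffel shapes of size at most $n/k$, choose an assembly $T$. A DT of size at most $n$ classifies $\mathcal D(T)$ without error, so some member $U$ of the list has $\err(U,T)=0$. By Proposition~\ref{prop:error}, $U$ displays $S$. Proposition~\ref{prop:display} now gives
\[
L(n,m)\ge\frac{\Phi(n/k)^k}{\binom mk}\ge\Big(\frac{n^2}{5k^2}\cdot\frac{k}{em}\Big)^k\ge\Big(\frac{37}{5e}\Big)^k\ge e^k.\qedhere
\]
\end{proof}

The same tools determine the size needed by one random anchored topology, drawn without looking at the data. With $k=1$, a shape of size at most $m$ fits at most $m$ of the $\Phi(n)$ datasets above without error. For any distribution on such shapes, there is therefore a dataset on which the best DT of size $n$ is matched with probability at most $4m/n^2$. In the other direction, for $m=n^2$ the first two terms in Proposition~\ref{prop:random} tend to $2e^{-1}+14e^{-4}>0.99$. For large $n$, a uniformly random shape of size $n^2$ thus succeeds on each dataset with probability above $0.99$.

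\subsection{Training sets of polynomial size}

The error bound in Proposition~\ref{prop:error} is inverse polynomial when there are few blocks and they are shallow. This allows us to subsample the data.

\begin{prop}\label{prop:small}
For every $0<\delta<1$ and $r\ge0$ there is a constant $c$ such that the following holds for all large $n$. For every list of at most $n^r$ shapes of size at most $n^{2-\delta}$, there is a dataset with at most $n^c$ samples and fewer than $2n$ binary features that is classified without error by a DT of size at most $n$, but by no anchored DT with a shape on the list.
\end{prop}
\begin{proof}
Fix integers $K$ and $k$ with $K^{\delta/2}\ge4$ and $k\delta/2>r$. Consider the sequences of moves that take $(\lf,\lf)$ to a pair of total size at most $K$. They form a subtree, with $\Phi(K)-1$ nodes, of the binary tree of all sequences. Hence there are $\Phi(K)$ minimal sequences outside this subtree. None of them is a prefix of another. Each has length less than $K$, and multiplies the larger size in any pair by at most $K$.

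Concatenate $j=\lfloor\log_K(n/(2k))\rfloor$ of these minimal sequences in all possible ways. This gives
\[
\Phi(K)^j\ge(K^2/4)^j=\Omega(n^{2-\delta/2})
\]
Christoffel shapes, each of size at most $2K^j\le n/k$ and height at most $jK$. They form $\Omega(n^{k(2-\delta/2)})$ sequences of length $k$. By Proposition~\ref{prop:display}, the members of the list display at most $n^{r+k(2-\delta)}$ sequences in total. For large $n$, some sequence $S$ is therefore displayed by no member.

Let $T$ be an assembly of $S$. Then $|T|\le n$ and $w(S)=O(\log n)$. By Proposition~\ref{prop:error}, every anchored DT with a shape on the list has error rate at least $n^{-c'}$ on $\mathcal D(T)$, where $c'$ is an integer depending only on $\delta$ and $r$. There are at most $n^r(4n)^{2n^2}$ such DTs. Draw $n^{c'+3}$ samples from $\mathcal D(T)$ independently. Each of these DTs classifies all of them correctly with probability at most $e^{-n^3}$, and a union bound completes the proof.
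\end{proof}

\subsection{Dropping the anchors}\label{sec:free}

Let $L^*(n,m)$ be defined like $L(n,m)$, but without the anchoring requirement. This corresponds to the model as it is used in \cite{source}, where anchors exclude no classifier. Write $T\sqsubseteq U$ if $T$ becomes a minor of $U$ after the two subtrees are exchanged at some of its nodes. The construction in \cite{gklps} gives a shape $U$ of size $O(n^{1.895})$ with $T\sqsubseteq U$ whenever $|T|\le n$. Thus $L^*(n,m)=1$ at that size.

The next proposition extends the lower bound of \cite{gklps} from one tree to lists, and from minors to accuracy. Let $\rho=1.728\ldots$ be the solution of $\zeta(\rho)=2$ with $\rho>1$.

\begin{prop}\label{prop:free}
There is a constant $c>0$ such that $L^*(n,m)\ge\exp(cn/m^{1/\rho}-1)$ for all $2\le n\le m$.
\end{prop}
\begin{proof}
Start from $(\lf,\lf)$ and use the moves $(A,B)\to(AB,B)$ and $(A,B)\to(AB,AB)$. Call $\lf$, and the shapes $AB$ of the resulting pairs, \emph{nested caterpillars}. They are indexed by the finite sequences of integers at least $2$. The empty sequence gives $\lf$ and the sequence $(2)$ gives $\lf\lf$. The first move increments the last entry, and the second appends a $2$. The size of a shape is the product of its sequence. By Kalm\'ar's theorem \cite{kalmar}, the number $H(y)$ of such sequences with product at most $y$ is asymptotic to a positive constant times $y^\rho$. Hence $H(y)\ge c_0y^\rho$ for all $y\ge1$ and some $0<c_0\le1$.

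Let $\bar e(A,B)$ count the internal nodes of $U$ at which one subtree contains $A$ and the other contains $B$, in the sense of $\sqsubseteq$. If $B\sqsubseteq A$ and $T=AB$, then
\[
\bar e(A,B)=[T\sqsubseteq U]+\bar e(T,B)+\bar e(T,T).
\]
To see this, consider the contribution of a node $v$ to $\bar e(A,B)-\bar e(T,B)-\bar e(T,T)$. It is $[T\sqsubseteq U_v]$, $0$ or $-1$ according as $T$ is contained in neither, one or both of the subtrees of $v$. These contributions telescope as in Proposition~\ref{prop:basic}. Expanding $\bar e(\lf,\lf)=|U|-1$ shows that $U$ contains exactly $|U|$ nested caterpillars.

We claim that if $T$ is a nested caterpillar and some DT of shape $U$ classifies $\mathcal D(T)$ without error, then $T\sqsubseteq U$. The inequalities of Section~\ref{sec:data} hold without anchors, except that $U_0$ and $U_1$ may be exchanged in \eqref{eq:root}. We use induction on $|U|$ and may assume that $T=AB$. By \eqref{eq:stump}, $U\ne\lf$. If the root test is trivial, one subtree of $U$ fits $\mathcal D(T)$. Otherwise \eqref{eq:root}, Proposition~\ref{prop:rigid} and \eqref{eq:delete} show that one subtree fits $\mathcal D(A)$ and the other fits $\mathcal D(B)$. As $A$ and $B$ are nested caterpillars, the claim follows in both cases.

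Now let $k=\lfloor n(c_0/(em))^{1/\rho}\rfloor$, and assume that $k\ge1$. Replace the leaves of a fixed shape of size $k$ by nested caterpillars of size at most $n/k$. This gives $H(n/k)^k\ge(em)^k$ datasets, each classified without error by a DT of size at most $n$. By \eqref{eq:delete} and the claim, a shape that fits one of them contains each of its blocks. A member of the list therefore fits at most $m^k$ of them, and $L^*(n,m)\ge e^k$.
\end{proof}

In particular, even without anchors, a list of length $2^{n^{o(1)}}$ needs a member of size $n^{\rho-o(1)}$.

\section{Concluding remarks}

We have determined how far a list of fixed, anchored topologies can replace optimization over the topology. Under the minor criterion, random topologies are optimal up to a polynomial factor in the length of the list. Under the weaker requirement of matching the training accuracy, the length is still exponential in $n^2/m$, up to a factor $O(n)$. For lists of polynomial length, anchoring every upper node therefore increases the required size by a polynomial factor.

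These are worst-case bounds for growing $n$, and they do not argue against the four small topologies used in \cite{source}. Three questions are left open. We have not determined the constant in the exponent of $L(n,m)$. Without anchors, the exponent of the required size for lists of polynomial length lies between $1.728$ and $1.895$. Finally, our lower bounds do not cover lists that may lose a fixed fraction of the accuracy.

\begin{thebibliography}{11}

\bibitem{agv} S.~Aghaei, A.~G\'omez, and P.~Vayanos. Strong optimal classification trees. arXiv:2103.15965, 2021.

\bibitem{blrs} J.~Berstel, A.~Lauve, C.~Reutenauer, and F.~Saliola. \emph{Combinatorics on Words: Christoffel Words and Repetitions in Words}. American Mathematical Society, 2008.

\bibitem{bd} D.~Bertsimas and J.~Dunn. Optimal classification trees. \emph{Machine Learning}, 106(7):1039--1082, 2017.

\bibitem{clifton} A.~Clifton, \'E.~Czabarka, K.~Liu, S.~Loeb, U.~Okur, L.~Sz\'ekely, and K.~Wicke. Universal rooted phylogenetic tree shapes and universal tanglegrams. arXiv:2308.06580, 2023.

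\bibitem{dptw} M.~Dairyko, L.~Pudwell, S.~Tyner, and C.~Wynn. Non-contiguous pattern avoidance in binary trees. \emph{Electronic Journal of Combinatorics}, 19(3), 2012. arXiv:1203.0795.

\bibitem{dks} C.~Defant, N.~Kravitz, and A.~Sah. Supertrees. \emph{Electronic Journal of Combinatorics}, 27(2), 2020. arXiv:1908.03197.

\bibitem{gklps} P.~Gawrychowski, F.~Kuhn, J.~{\L}opusza\'nski, K.~Panagiotou, and P.~Su. Labeling schemes for nearest common ancestors through minor-universal trees. In \emph{Proceedings of SODA}, 2018. See also arXiv:1707.06011.

\bibitem{gkp} R.~L. Graham, D.~E. Knuth, and O.~Patashnik. \emph{Concrete Mathematics}. Addison-Wesley, second edition, 1994.

\bibitem{source} O.~G\"unl\"uk, J.~Kalagnanam, M.~Li, M.~Menickelly, and K.~Scheinberg. Optimal decision trees for categorical data via integer programming. arXiv:1612.03225.

\bibitem{hwy} P.~Hrube\v{s}, A.~Wigderson, and A.~Yehudayoff. Relationless completeness and separations. In \emph{Proceedings of the IEEE Conference on Computational Complexity}, 2010.

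\bibitem{kalmar} L.~Kalm\'ar. \"Uber die mittlere Anzahl der Produktdarstellungen der Zahlen. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 5:95--107, 1931.

\end{thebibliography}
\end{document}
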